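# The exact convergence rate of a saddle point iteration with variable symmetric preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration of Bank, Welfert and Yserentant for saddle point problems when both block preconditioners may change arbitrarily from step to step within given spectral bounds. The worst-case rate is shown to be the least contraction number in an explicit one-parameter family of norms. It is attained on every system with at least six constraints and a constraint kernel of dimension at least two. If the lower spectral bound for the Schur complement is at most 1, convergence is characterized by explicit scalar inequalities. If the two preconditioned blocks have condition number bounds $\kappa_A\to\infty$ and fixed $\kappa_C>1$, the best constant relaxation parameters give the worst-case rate $1-(2+o(1))/(\kappa_C\kappa_A^2)$. Fixed preconditioners achieve $(\kappa_A-1)/(\kappa_A+1)$.

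*2020 Mathematics Subject Classification.* 65F10, 65F08, 65N22.

*Key words and phrases.* Saddle point problems, variable preconditioners, indefinite scalar products, joint spectral radius, lower bounds.

## 1. Introduction

Mixed finite element methods and equality constrained quadratic programs lead to systems

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix}.\tag{1.1}$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric and positive definite, $B\in\mathbb R^{m\times n}$ has rank $m\ge1$, and $C=BA^{-1}B^T$.

Bank, Welfert and Yserentant [1] introduced an iteration for (1.1) built from two symmetric positive definite matrices $\hat A$ and $\hat C$. Their quality is measured by the constants in

$$\alpha_1\hat A\le A\le\alpha_2\hat A,\qquad \beta_1\hat C\le B\hat A^{-1}B^T\le\beta_2\hat C.\tag{1.2}$$

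For $\alpha_{1,2}=1\mp\alpha$ and $\beta_{1,2}=1\mp\beta$, they obtained the contraction number $\max(\alpha,2\beta/(1-\beta))$, hence convergence for $\alpha<1$ and $\beta<1/3$. Tong and Sameh [10] relaxed the second condition to $\beta<1/(1+2\alpha)$; see the account in [3]. Zulehner [12] gave estimates in terms of all four constants. Later analyses for fixed preconditioners are due to Notay [5, 6] and to Chen and Wu [3].

Preconditioners often change during an iteration, for example through varying multigrid cycles, polynomial degrees or step lengths. A contraction estimate covers this situation if its norm does not involve the varying matrix. In [12] such norms are constructed for the inexact Uzawa algorithm with variable $\hat A$ (Section 4.3) and for the present method with variable $\hat C$ (Section 5.4). For the present method, the norms in [1, 10, 12] all involve $\hat A$. We know of no convergence theory under (1.2) that lets both matrices vary freely.

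Our purpose is to determine exactly how much of the theory survives in that case. Write $\kappa_A=\alpha_2/\alpha_1$ and $\kappa_C=\beta_2/\beta_1$, and assume $\kappa_C>1$. There are three main results.

1. We identify the worst-case rate, together with a norm that involves neither preconditioner and in which this rate bounds every step. On each system with $m\ge6$ and $n-m\ge2$, some sequence of preconditioners gives equality in every step (Theorem 4.1).
2. For $\beta_1\le1$ we give a necessary and sufficient convergence condition (Theorem 5.1). For $\alpha_{1,2}=1\mp\alpha$ and $\beta_{1,2}=1\mp\beta$, the condition $\beta<1/(1+2\alpha)$ remains sufficient precisely when $\alpha\le0.2203\ldots$. As $\alpha\to1$, the critical value of $\beta$ tends to zero like $1/\kappa_A$.
3. Constant relaxation parameters can restore convergence, but not its speed. For fixed $\kappa_C$ and $\kappa_A\to\infty$, the best worst-case rate is $1-(2+o(1))/(\kappa_C\kappa_A^2)$ (Theorem 6.1).

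Several ideas are borrowed. Symmetrizing the iteration matrix and then scaling it is the strategy of [12], and a sign matrix is used for this purpose in [3]. Our norms come from fundamental decompositions of an indefinite scalar product [2]. Lemma 3.2 is an indefinite counterpart of the Householder–John theorem (see [7]); a necessary inertia condition for indefinite splittings is given by Wathen [11]. That optimally scaled norm bounds can be exact for time-varying perturbations is known in robust control [9]. For positive definite systems, worst-case variable preconditioners were constructed by Knyazev and Lashuk [4].

Section 2 describes the method and a normal form. Section 3 introduces the norms and constructs the extremal sequences. Sections 4, 5 and 6 contain the three main results.

## 2. The iterative method

### 2.1. Variable symmetric preconditioners

Fix constants

$$0<\alpha_1\le\alpha_2,\qquad 0<\beta_1<\beta_2,$$

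and put $q_\alpha=\max(1-\alpha_1,\alpha_2-1)$. A pair of symmetric positive definite matrices satisfying (1.2) is called *admissible*. Given admissible pairs $(\hat A_k,\hat C_k)$, the method reads

$$\begin{aligned}
\hat A_k(\hat u_{k+1}-u_k)&=f-Au_k-B^Tp_k,\\
\hat C_k(p_{k+1}-p_k)&=B\hat u_{k+1}-g,\\
\hat A_k(u_{k+1}-\hat u_{k+1})&=-B^T(p_{k+1}-p_k).
\end{aligned}\tag{2.1}$$

The pairs may depend on the iterates, but the same $\hat A_k$ is used in both places within a step. One step multiplies the error by

$$\mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K,\qquad
\hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&S-\hat C\end{pmatrix},\qquad S=B\hat A^{-1}B^T.$$

From now on $u$ and $p$ denote errors. The *worst-case rate* of a system is the joint spectral radius [8]

$$\lim_{k\to\infty}\ \sup\|\mathcal M_{k-1}\cdots\mathcal M_0\|^{1/k},$$

where the supremum runs over all admissible sequences. We denote by $R$ the supremum of this rate over all systems (1.1).

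**Example 2.1.** Let $n=m=1$, $A=B=1$, $0<\beta<1$ and $\kappa>1$. The pair $(\hat A,\hat C)=(1,1/(1-\beta))$ maps $(u,p)$ to $(-\beta p,\beta p)$. The pair $(\kappa,1/\kappa)$ maps this vector to $(0,-(\kappa-1)\beta p)$. The two iteration matrices have spectral radii $\beta$ and $0$. Nevertheless, alternating them diverges when $(\kappa-1)\beta>1$.

### 2.2. A normal form

The rows of $C^{-1/2}BA^{-1/2}$ are orthonormal. A block diagonal congruence therefore reduces the system to

$$A=I,\qquad B=(0\ \ I).$$

Applied also to the preconditioners, this congruence preserves (1.2) and transforms all iteration matrices by the same similarity. We work in this normal form.

Put $l=n-m$ and write an error as $z=(u,p)=(v,w,p)$, with $v\in\mathbb R^l$ and $w,p\in\mathbb R^m$. With $H=\hat A^{-1}$ and $\theta_i=1-1/\beta_i$, admissibility means

$$\alpha_1I\le H\le\alpha_2I,\qquad \theta_1S\le S-\hat C\le\theta_2S,\qquad S=BHB^T.\tag{2.2}$$

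Let $\mathfrak M_{l,m}$ be the compact set of the resulting iteration matrices. Two properties follow directly from (2.2).

*Direct sums.* After reordering coordinates, the direct sum of elements of $\mathfrak M_{l,m}$ and $\mathfrak M_{l',m'}$ belongs to $\mathfrak M_{l+l',m+m'}$. Likewise, any error sequence can be reproduced for larger $l$ and $m$ by adding diagonal blocks to the preconditioners and zeros to the errors.

*Orthogonal invariance.* Let $U_1$ and $U_2$ be orthogonal matrices of orders $l$ and $m$, and let

$$\mathcal U=\operatorname{diag}(U_1,U_2,U_2).\tag{2.3}$$

Then $\mathcal U\mathcal K\mathcal U^T=\mathcal K$, and $\mathcal U\hat{\mathcal K}\mathcal U^T$ again comes from an admissible pair. Hence $\mathcal U\,\mathfrak M_{l,m}\,\mathcal U^T=\mathfrak M_{l,m}$.

## 3. Scaling and norm estimates

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the Euclidean scalar product and norm. In terms of the variable $s=p+w/2$ we have

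$$\langle\mathcal Kz,z\rangle=|v|^2+2\langle w,s\rangle .$$

For $t>0$ define a norm and a symmetric matrix $\mathcal D_t$ by

$$\|z\|_t^2=\langle\mathcal D_tz,z\rangle=|v|^2+t|w|^2+t^{-1}|s|^2.\tag{3.1}$$

In the original variables,

$$\|z\|_t^2=\|u\|_A^2+(t-1)\|Bu\|_{C^{-1}}^2+t^{-1}\big\|p+\tfrac12C^{-1}Bu\big\|_C^2 .$$

Let $\mathcal J_t$ be the linear map which acts on the coordinates $(v,w,s)$ by

$$(v,w,s)\mapsto(v,\ s/t,\ tw).$$

It is an isometry for (3.1), and it satisfies $\mathcal J_t^2=I$ and $\mathcal D_t\mathcal J_t=\mathcal K$. With $\tau=t+1/2$, its eigenspaces for $+1$ and $-1$ are

$$L_+=\{z:\ p=(\tau-1)w\},\qquad L_-=\{z:\ v=0,\ p=-\tau w\}.$$

**Lemma 3.1.** *For every $\mathcal M\in\mathfrak M_{l,m}$ and $t>0$,*

$$\|\mathcal M\|_t=\max_{z\ne0}\frac{|\langle\mathcal K\mathcal Mz,z\rangle|}{\|z\|_t^2}.\tag{3.2}$$

*Every maximizer satisfies $\mathcal Mz=\pm\|\mathcal M\|_t\,\mathcal J_tz$.*

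*Proof.* The matrix $\mathcal D_t\mathcal J_t\mathcal M=\mathcal K\mathcal M=\mathcal K-\mathcal K\hat{\mathcal K}^{-1}\mathcal K$ is symmetric. Thus $\mathcal J_t\mathcal M$ is self-adjoint for (3.1), and it has the same norm as $\mathcal M$. The quotient in (3.2) is the modulus of its Rayleigh quotient, and the maximizers are eigenvectors for $\pm\|\mathcal M\|_t$. □

**Lemma 3.2.** *We have $\|\mathcal M\|_t<1$ if and only if $\mathcal W=2\hat{\mathcal K}-\mathcal K$ is positive definite on $L_+$ and negative definite on $L_-$.*

*Proof.* Let $d=z-\mathcal Mz=\hat{\mathcal K}^{-1}\mathcal Kz$, and write $d=d_++d_-$ with $d_\pm\in L_\pm$. Then $\mathcal Wd=\mathcal K(z+\mathcal Mz)$. Since $\mathcal D_t=\mathcal K\mathcal J_t$ and $\mathcal W$ is symmetric,

$$\begin{aligned}
\|z\|_t^2-\|\mathcal Mz\|_t^2&=\langle z+\mathcal Mz,\mathcal D_td\rangle=\langle\mathcal Wd,\mathcal J_td\rangle\\
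&=\langle\mathcal Wd_+,d_+\rangle-\langle\mathcal Wd_-,d_-\rangle .
\end{aligned}$$

The assertion follows because $z\mapsto d$ is bijective. □

Next we compute the numerator in (3.2). We have $\mathcal Kz=(r,w)$ with $r=u+B^Tp=(v,s+w/2)$. Block elimination in $\hat{\mathcal K}$ gives

$$\langle\mathcal K\mathcal Mz,z\rangle=\langle\mathcal Kz,z\rangle-\langle Hr,r\rangle+\langle\hat C^{-1}y,y\rangle,\qquad y=BHr-w.\tag{3.3}$$

Let $\Phi_b(H,z)$ be the value of (3.3) for $\hat C=S/b$. Since $\beta_1S^{-1}\le\hat C^{-1}\le\beta_2S^{-1}$,

$$\Phi_{\beta_1}(H,z)\le\langle\mathcal K\mathcal Mz,z\rangle\le\Phi_{\beta_2}(H,z),\tag{3.4}$$

and both bounds are attained by admissible pairs. Using $b\langle S^{-1}y,y\rangle=\max_q[2\langle q,y\rangle-b^{-1}\langle Sq,q\rangle]$, we obtain

$$\begin{aligned}
\Phi_b(H,z)=\max_{q\in\mathbb R^m}\Big[&\langle\mathcal Kz,z\rangle-2\langle q,w\rangle-\langle H(r-B^Tq),r-B^Tq\rangle\\
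&+(1-1/b)\langle HB^Tq,B^Tq\rangle\Big].
\end{aligned}\tag{3.5}$$

For $H=hI$, formula (3.3) decouples:

$$\begin{gathered}
\Phi_b(hI,z)=(1-h)|v|^2+\sum_{j=1}^m\psi_{h,b}(w_j,s_j),\\
\psi_{h,b}(w,s)=\frac{1-h}{h}\,w^2+\frac{b-1}{h}\big(hs-(1-h/2)w\big)^2 .
\end{gathered}\tag{3.6}$$

Define

$$\rho_{l,m}(t)=\max_{\mathcal M\in\mathfrak M_{l,m}}\|\mathcal M\|_t,\qquad \rho(t)=\rho_{1,3}(t).$$

By Section 2.2, $\rho_{l,m}(t)$ is nondecreasing in $l$ and $m$.

**Lemma 3.3.** *For all $l\ge0$ and $m\ge1$ we have $\rho_{l,m}(t)\le\rho(t)$. Moreover, $\rho_{l,m}$ attains a positive minimum on $(0,\infty)$.*

*Proof.* By (3.2) and (3.4), there are $H$, $z\ne0$ and $b\in\{\beta_1,\beta_2\}$ with $\rho_{l,m}(t)=|\Phi_b(H,z)|/\|z\|_t^2$. Let $q$ be the maximizer in (3.5). Put $X=\operatorname{span}\{v\}$, and choose a subspace $Y\subset\mathbb R^m$ containing $w,s,q$ with $1\le\dim Y\le3$.

The compression of $H$ to $X\times Y$ has its spectrum in $[\alpha_1,\alpha_2]$. For the compressed problem, (3.5) is the maximum of the same expression over $Y$. Its value is unchanged because $q\in Y$. Hence $\rho_{l,m}(t)\le\rho_{\dim X,\dim Y}(t)\le\rho(t)$.

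By compactness, $\rho_{l,m}$ is continuous. Inserting $v=w=0$ and then $v=s=0$ in (3.6), with $h=\alpha_1$, gives

$$\rho_{l,m}(t)\ge|b-1|\,ht,\qquad \rho_{l,m}(t)\ge\frac{|1-h+(b-1)(1-h/2)^2|}{ht}$$

for $b=\beta_1,\beta_2$. Since $\beta_1<\beta_2$, each bound is nonzero for at least one choice of $b$. So $\rho_{l,m}$ is positive and tends to infinity at both ends of $(0,\infty)$. □

The next lemma is the source of our lower bounds. Its proof turns the optimality of $t$ into a symmetry of the worst error vector.

**Lemma 3.4.** *Let $t$ minimize $\rho_{l,m}$, and let $\rho_*=\rho_{l,m}(t)$. There are $\mathcal M\in\mathfrak M_{2l,2m}$, a matrix $\mathcal U$ of the form (2.3) and $z_0\ne0$ such that*

$$\mathcal Mz_0=\rho_*\,\mathcal Uz_0 .$$

*Consequently, the admissible sequence $\mathcal M_k=\mathcal U^k\mathcal M\mathcal U^{-k}$ produces errors with $\|z_k\|_t=\rho_*^k\|z_0\|_t$ for all $k$.*

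*Proof.* Call $(\mathcal M,z)$ *extremal at $t'$* if $\mathcal M\in\mathfrak M_{l,m}$, $|z|=1$ and

$$|\langle\mathcal K\mathcal Mz,z\rangle|=\rho_{l,m}(t')\|z\|_{t'}^2.$$

For such a pair,

$$\rho_*\|z\|_{t'}^2\le|\langle\mathcal K\mathcal Mz,z\rangle|\le\rho_*\|z\|_t^2 .$$

It follows that

$$(t'-t)\Big(|w|^2-\frac{|s|^2}{tt'}\Big)=\|z\|_{t'}^2-\|z\|_t^2\le0.$$

Put $\Delta(z)=t^2|w|^2-|s|^2$. Let $t'$ tend to $t$ from above and from below, and pass to convergent subsequences. This yields two pairs $(\mathcal M^{(i)},z^{(i)})$, extremal at $t$, with

$$\Delta(z^{(1)})\le0\le\Delta(z^{(2)}).$$

Choose $(c_1,c_2)\ne(0,0)$ with $c_1^2\Delta(z^{(1)})+c_2^2\Delta(z^{(2)})=0$, and set

$$\mathcal M=\mathcal M^{(1)}\oplus\mathcal M^{(2)},\qquad z_0=c_1z^{(1)}\oplus c_2z^{(2)}.$$

The coordinates $(v,w,s)$ of $z_0$ satisfy $|s|=t|w|$. By Lemma 3.1 we have $\mathcal Mz_0=\rho_*z'$, where

$$z'=\varepsilon_1c_1\mathcal J_tz^{(1)}\oplus\varepsilon_2c_2\mathcal J_tz^{(2)},\qquad\varepsilon_i\in\{1,-1\}.$$

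Whatever the signs, the coordinates of $z'$ satisfy

$$|v'|=|v|,\qquad |w'|=|s|/t=|w|,\qquad |s'|=t|w|=|s|,\qquad\langle w',s'\rangle=\langle w,s\rangle .$$

Thus $(w,s)$ and $(w',s')$ have the same Gram matrix. Hence there are orthogonal matrices with $U_1v=v'$, $U_2w=w'$ and $U_2s=s'$. Then $U_2p=p'$ as well, so $z'=\mathcal Uz_0$.

Induction gives $z_k=\rho_*^k\,\mathcal U^kz_0$, and $\mathcal U$ is an isometry for (3.1). □

## 4. The exact convergence rate

**Theorem 4.1.** *Let $0<\alpha_1\le\alpha_2$ and $0<\beta_1<\beta_2$, and let $t_*$ minimize $\rho$. Then:*

1. *For every system and every admissible sequence, $\|z_{k+1}\|_{t_*}\le\rho(t_*)\|z_k\|_{t_*}$ for all $k$.*
2. *For every system with $m\ge6$ and $n-m\ge2$, some admissible sequence and some $z_0\neq0$ give equality for all $k$.*
3. *$R=\min_{t>0}\rho(t)$.*

*Proof.* Statement 1 follows from Lemma 3.3. Lemma 3.4 with $(l,m)=(1,3)$ gives statement 2 for $n-m=2$ and $m=6$, and Section 2.2 transfers it to all larger systems. Statement 3 follows from 1 and 2. □

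It remains to evaluate $\rho(t)$. Let $\lambda_-(h,b,t)\le\lambda_+(h,b,t)$ be the extreme values of $\psi_{h,b}(w,s)/(tw^2+s^2/t)$. Computing the trace and determinant of the associated $2\times2$ matrix shows that they are the roots of

$$\lambda^2-\Big[(b-1)ht+\frac{1-h+(b-1)(1-h/2)^2}{ht}\Big]\lambda+(b-1)(1-h)=0.$$

### 4.1. Special case: $\beta_2\le1$

**Theorem 4.2.** *Let $\beta_1<\beta_2\le1$. Then:*

1. *$\rho(t)=\max\{q_\alpha,\ \lambda_+(\alpha_1,\beta_2,t),\ -\lambda_-(\alpha_2,\beta_1,t)\}$.*
2. *If $\alpha_2=\beta_2=1$ and $\beta_1=1-\beta$, then $R=\beta$ for $2(\kappa_A-1)\le\beta$, and otherwise*

$$R=\max\left\{1-\frac1{\kappa_A},\ \ 2(\kappa_A-1)\sqrt{\frac{\beta}{4(\kappa_A-1)-\beta}}\right\}.\tag{4.1}$$

*Proof.* For $b\le1$, the expression (3.5) is nonincreasing in $H$. Hence (3.4) gives

$$\Phi_{\beta_1}(\alpha_2I,z)\le\langle\mathcal K\mathcal Mz,z\rangle\le\Phi_{\beta_2}(\alpha_1I,z).$$

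Both bounds are attained, so statement 1 follows from (3.2) and (3.6).

Under the assumptions of statement 2, we have $\psi_{\alpha_1,1}=(\kappa_A-1)w^2$ and $\psi_{1,\beta_1}=-\beta(s-w/2)^2$. Therefore

$$\rho(t)=\max\Big\{1-\frac1{\kappa_A},\ \frac{\kappa_A-1}{t},\ \beta\Big(t+\frac1{4t}\Big)\Big\}.$$

The last term has its minimum $\beta$ at $t=1/2$. If $2(\kappa_A-1)\le\beta$, it dominates the other terms there. Otherwise the maximum of the last two terms is least at their intersection $t^2=(\kappa_A-1)/\beta-1/4$, which gives (4.1). □

*Remark 4.3.* In statement 2 we have $\hat A\ge A$ and $\hat C\ge S$, as is typical of symmetric multigrid cycles. For fixed preconditioners, the bound of [12, Theorem 5.3] is then below 1 for all $\kappa_A$ and all $\beta<1$. For variable preconditioners, (4.1) grows like $\sqrt{\beta\kappa_A}$.

### 4.2. The case $\beta_1\le1<\beta_2$

Here (3.5) need not be monotone in $H$, and a second scalar parameter enters. Put

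$$\bar\alpha=\frac{\alpha_1+\alpha_2}2,\qquad\delta=\frac{\alpha_2-\alpha_1}2,\qquad y_\pm=r-(1\pm\sqrt{\theta_2})B^Tq,$$

and

$$Q_\lambda(z,q)=\lambda\|z\|_t^2-\langle\mathcal Kz,z\rangle+2\langle q,w\rangle+\bar\alpha\langle y_+,y_-\rangle .$$

Let $\Lambda(t)$ be the infimum of all $\lambda$ such that, for some $\mu>0$, the form

$$Q_\lambda(z,q)-\frac\delta2\big(\mu|y_+|^2+\mu^{-1}|y_-|^2\big)\tag{4.2}$$

is positive semidefinite for $l=m=1$. This is a form in the four real variables $v,w,s,q$.

**Theorem 4.4.** *If $\beta_1\le1<\beta_2$, then*

$$\rho(t)=\max\{\alpha_2-1,\ -\lambda_-(\alpha_2,\beta_1,t),\ \Lambda(t)\}.$$

*Proof.* Take $(l,m)=(1,3)$. The lower bound in (3.4) yields the first two terms, as in Theorem 4.2. It remains to show that $\Lambda(t)$ equals $\lambda_*=\max_{H,z}\Phi_{\beta_2}(H,z)/\|z\|_t^2$.

The terms of (3.5) containing $H$ sum to $-\langle Hy_+,y_-\rangle$. The admissible matrices are $H=\bar\alpha I+\delta E$, where $E$ is any symmetric contraction. Taking a reflection for $E$ shows that

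$$\min_H\langle Hy_+,y_-\rangle=\bar\alpha\langle y_+,y_-\rangle-\delta|y_+||y_-|.$$

Thus $\lambda\ge\lambda_*$ if and only if $Q_\lambda\ge\delta|y_+||y_-|$ for all $(z,q)$. The form (4.2) decouples by components, so its semidefiniteness is the same for $m=1$ and $m=3$. The arithmetic-geometric mean inequality now gives $\lambda_*\le\Lambda(t)$, with equality if $\delta=0$.

Let $\delta>0$ and $\lambda>\lambda_*$. Then $Q_\lambda>\delta|y_+||y_-|$ for $(z,q)\neq0$; for $z=0$ the difference is $\min_H\langle Sq,q\rangle/\beta_2>0$. Hence the set

$$\{(|y_+|^2,|y_-|^2):\ Q_\lambda(z,q)=1\}$$

is compact. It is also convex, because the three forms are linear in $v^2$ and in the Gram matrix of $w,s,q$, and this Gram matrix ranges over all positive semidefinite $3\times3$ matrices.

The set does not meet the closed convex region $\{(\xi,\eta):\xi>0,\ \xi\eta\ge\delta^{-2}\}$. A strictly separating functional that is larger on this region has nonnegative coefficients. After a small perturbation and a rescaling, it has the form $\mu\xi+\mu^{-1}\eta$. Its minimum on the region is $2/\delta$. So (4.2) is positive definite, and $\Lambda(t)\le\lambda$. □

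## 5. Necessary and sufficient convergence conditions

### 5.1. The general criterion

Whether $R<1$ can be decided without computing $R$.

**Theorem 5.1.** *Let $0<\alpha_1\le\alpha_2$ and $0<\beta_1<\beta_2$. Consider the condition that $\alpha_2<2$ and that some $\tau>1/2$ satisfies*

$$\Big(\frac1{\beta_1}-1\Big)\alpha_2(\tau-1)^2<\tau-\frac32+\frac1{\alpha_2},\tag{5.1}$$

$$\Big(1-\frac1{\beta_2}\Big)\alpha_i\tau^2+\frac1{\alpha_i}<\tau+\frac12\qquad(i=1,2).\tag{5.2}$$

1. *If the condition holds and $\beta_1\le1$, then $R\le\rho(\tau-1/2)<1$.*
2. *If the condition fails, then $R\ge1$. On every system with $n>m\ge2$ there are then an admissible sequence and an initial error for which (2.1) does not converge to the solution.*

*Proof.* The matrix $\mathcal W$ of Lemma 3.2 satisfies

$$\tfrac12\langle\mathcal Wz,z\rangle=\langle(H^{-1}-\tfrac12I)u,u\rangle+\langle w,p\rangle+\langle(S-\hat C)p,p\rangle.\tag{5.3}$$

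For statement 1, note that $\theta_1\le0$, so $S-\hat C\ge\theta_1\alpha_2I$. On $L_+$, the expression (5.3) is therefore at least

$$\Big(\frac1{\alpha_2}-\frac12\Big)|v|^2+\Big(\frac1{\alpha_2}+\tau-\frac32+\theta_1\alpha_2(\tau-1)^2\Big)|w|^2 .$$

Both coefficients are positive, by $\alpha_2<2$ and (5.1).

On $L_-$ we have $u=B^Tw$ and $p=-\tau w$. There (5.3) is at most $\langle\varphi(H)u,u\rangle$, where

$$\varphi(h)=\frac1h+\theta_2\tau^2h-\tau-\frac12 .$$

This function is convex, and (5.2) says that it is negative at $\alpha_1$ and $\alpha_2$. Hence $\varphi(H)$ is negative definite. Lemma 3.2 gives $\|\mathcal M\|_t<1$ for $t=\tau-1/2$ and every admissible pair. By compactness, $\rho(t)<1$.

For statement 2, suppose first that $\alpha_2\ge2$. With $H=\alpha_2I$, an error $(v,0,0)$ is multiplied by $1-\alpha_2\le-1$ in each step.

Suppose next that no $\tau>1/2$ satisfies (5.1) and (5.2). Take $l=0$, $m=1$, $H=h$ and $\hat C=h/b$. By (5.3), inequality (5.1) states that $\mathcal W$ is positive on $L_+$ for $(h,b)=(\alpha_2,\beta_1)$. Inequality (5.2) states that it is negative on $L_-$ for $(h,b)=(\alpha_i,\beta_2)$. Lemma 3.2 therefore gives $\rho_{0,1}(t)\ge1$ for every $t>0$. Lemma 3.4 provides a sequence for $n=m=2$ whose errors do not tend to zero, and Section 2.2 transfers it to every system with $m\geq 2$. □

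*Remark 5.2.* The theorem also limits possible improvements of [12, Theorem 5.5], where $\hat A$ is fixed. Take $\alpha_1=\alpha_2=1-\alpha$ with $1/3<\alpha<1$, which forces $\hat A_k=A/(1-\alpha)$. Take $\beta_1=1-\beta$ and $\beta_2=1$.

Then (5.2) reads $\alpha_1(\tau-1)>(3\alpha-1)/2$, while (5.1) holds on an open interval containing $\tau=1$. The two are compatible exactly when (5.1) holds at $\alpha_1(\tau-1)=(3\alpha-1)/2$, that is, when

$$\beta<\frac{8\alpha}{1+2\alpha+9\alpha^2}.$$

So the restriction on $\beta_1$ in [12, Theorem 5.5], which is absent from [12, Theorem 5.3], cannot be dropped.

### 5.2. Special case: $\beta_{1,2}=1\mp\beta$

These bounds model an inner iteration for the Schur complement equation with relative accuracy $\beta$; see [1, Lemma 9].

**Corollary 5.3.** *Let $\alpha_1=1-\alpha\le1\le\alpha_2<2$ and $\beta_{1,2}=1\mp\beta$ with $0<\beta<1$. Put*

$$F_i(t)=\alpha_it+\frac{(1-\alpha_i/2)^2}{\alpha_it-|1-\alpha_i|},\qquad\frac1{\beta_*}=\min_t\max\{F_1(t),F_2(t)\},$$

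*where $t$ ranges over the values for which both denominators are positive. Then:*

1. *$R<1$ if and only if $\beta<\beta_*$.*
2. *If $\alpha_2=1+\alpha$, then $\beta_*\le1/(1+2\alpha)$. Equality holds if and only if $9\alpha^3+5\alpha^2+3\alpha\le1$, that is, $\alpha\le0.2203\ldots$.*
3. *If $\alpha_2=1$, then $\beta_*=1/(1+2\alpha)$ for $\alpha\le1/3$, and $1/\beta_*=\kappa_A+1/(4\kappa_A)$ for $\alpha\ge1/3$.*
4. *If $\kappa_A\ge2$, then*

$$\kappa_A+1-\alpha_2<\frac1{\beta_*}\le\kappa_A+1-\alpha_2+\frac1{4\kappa_A}.$$

*Proof.* Substitute $\tau=t+1/2$. Then (5.1) with $h=\alpha_2$ and (5.2) with $h=\alpha_i$ become

$$\beta h^2(t-\tfrac12)^2<(1-\beta)(ht+1-h),\qquad \beta h^2(t+\tfrac12)^2<(1+\beta)(ht+h-1).$$

Let $e$ denote the last factor on the right of either inequality. That inequality is equivalent to

$$e>0\quad\text{and}\quad\beta\Big(ht+\frac{(1-h/2)^2}{e}\Big)<1 .$$

For $h=\alpha_2\ge1$, the first inequality therefore implies the second. Positivity of the denominator of $F_1$ implies $t>0$. So Theorem 5.1 gives statement 1.

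Each $F_i$ is strictly convex and is least where its denominator equals $1-\alpha_i/2$. In particular, $F_1$ has its minimum $1+2\alpha$ at $t_1=(1+3\alpha)/(2-2\alpha)$. Hence $\beta_*\le1/(1+2\alpha)$. Substitution gives

$$F_2(t_1)-(1+2\alpha)=
\begin{cases}
\dfrac{2\alpha(9\alpha^3+5\alpha^2+3\alpha-1)}{(1-\alpha)(1+2\alpha+5\alpha^2)}&\text{if }\alpha_2=1+\alpha,\\[3mm]
\dfrac{2\alpha(3\alpha-1)(1+\alpha)}{(1-\alpha)(1+3\alpha)}&\text{if }\alpha_2=1.
\end{cases}$$

In both cases $t_1$ lies in the domain of $F_2$, and $\beta_*=1/(1+2\alpha)$ exactly when this difference is nonpositive. This proves statement 2 and the first part of statement 3.

Now let $t_0=(\kappa_A+1-\alpha_2)/\alpha_2$. The denominators of $F_1$ and $F_2$ at $t_0$ are $1/\kappa_A$ and $\kappa_A+2-2\alpha_2$, and

$$F_1(t_0)=\kappa_A+1-\alpha_2+\frac{(1-\alpha_2/2)^2}{\kappa_A},\qquad
F_2(t_0)=\kappa_A+1-\alpha_2+\frac{(1-\alpha_2/2)^2}{\kappa_A+2-2\alpha_2}.$$

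Assume that $\kappa_A\ge2$, or that $\alpha_2=1$ and $\kappa_A\ge3/2$. Then $1/\kappa_A\le1-\alpha_1/2$ and $\kappa_A+2-2\alpha_2\ge1-\alpha_2/2$. So $F_1$ decreases up to $t_0$, and $F_2$ increases from $t_0$ on. Consequently

$$F_1(t_0)\le1/\beta_*\le F_2(t_0).$$

For $\alpha_2=1$ the two values coincide, which completes statement 3. For statement 4, put $x=2-\alpha_2\in(0,1]$ and use $x^2/(\kappa_A-2+2x)\le1/\kappa_A$. This holds because $2(1-x)\le\kappa_A(1-x^2)$. □

*Remark 5.4.* For $\alpha_{1,2}=1\mp\alpha$ and $1/3\le\alpha<1$, statement 4 gives $\beta_*<(1-\alpha)/(1+\alpha^2)$. Thus the condition $\beta<1/3$ of [1] and [12, Remark 5.6] is not sufficient for variable $\hat A$ when $\alpha\ge0.57$. No positive inner tolerance works for all $\alpha<1$.

## 6. Optimal relaxation parameters

Multiplying all $\hat A_k$ by one positive constant and all $\hat C_k$ by another preserves $\kappa_A$ and $\kappa_C$. It produces every quadruple of spectral bounds with these ratios. The best rate obtainable by constant relaxation is therefore

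$$R_{\rm opt}(\kappa_A,\kappa_C)=\inf\{R:\ \alpha_2/\alpha_1=\kappa_A,\ \beta_2/\beta_1=\kappa_C\}.$$

**Theorem 6.1.** *For every fixed $\kappa_C>1$,*

$$\lim_{\kappa_A\to\infty}\kappa_A^2\,\big(1-R_{\rm opt}(\kappa_A,\kappa_C)\big)=\frac2{\kappa_C}.$$

*Proof.* Write $\kappa=\kappa_A$.

*Lower bound for the rate.* Fix $\varepsilon>0$, let $\kappa\geq2$, and consider any scaling with $R<1$. By statement 2 of Theorem 5.1, we have $\alpha_2<2$, and some $\tau$ satisfies (5.1) and (5.2). In particular $\alpha_1<2/\kappa\le1$. With $X=1/(\alpha_1\tau)$, the two inequalities (5.2) give

$$\frac1{\beta_2}>1-X+\Big(1-\frac{\alpha_1}2\Big)X^2,\qquad\frac1{\beta_2}>1-\frac X\kappa.\tag{6.1}$$

We claim that $\tau<1+\varepsilon$ once $\kappa$ exceeds a bound depending only on $\varepsilon$ and $\kappa_C$. Suppose that $\tau\ge1+\varepsilon$. Then

$$Y=\frac1{\alpha_2(\tau-1)}\le\frac{LX}\kappa,\qquad L=\frac{1+\varepsilon}\varepsilon,$$

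and (5.1) gives $1/\beta_1<1+Y+Y^2$. Together with (6.1), this yields

$$\kappa_C\max\Big\{1-\frac X\kappa,\ 1-X+\frac{X^2}2\Big\}<1+\frac{LX}\kappa+\frac{L^2X^2}{\kappa^2}.$$

For $X\le4$, this implies $\kappa_C(1-4/\kappa)<1+4L/\kappa+16L^2/\kappa^2$. For $X\ge4$, the left side is at least $1+X^2/4$, so it implies $1/4<L/(4\kappa)+L^2/\kappa^2$. Both conclusions are false for large $\kappa$, and the claim follows.

Hence $X>1/((1+\varepsilon)\alpha_1)>\kappa/(2+2\varepsilon)$, and the first inequality in (6.1) gives

$$\beta_2\le(1+o(1))(1+\varepsilon)^2\alpha_1^2.\tag{6.2}$$

Here and below, $o(1)$ is uniform over the scalings with $R<1$.

Consider the stationary scalar iteration with $H=\alpha_2$ and $\hat C=\alpha_2/\beta_1$. Its matrix $\hat{\mathcal K}^{-1}\mathcal K$ has determinant $\beta_1$ and trace $\alpha_2+\beta_1(2-\alpha_2)\ge\alpha_2$. By (6.2), $\beta_1/\alpha_2^2=O(\kappa^{-2})$. For large $\kappa$, both eigenvalues are therefore real and positive. Since $1-R$ is at most the smaller one,

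$$1-R\le\frac{2\beta_1}{\alpha_2+\sqrt{\alpha_2^2-4\beta_1}}
=(1+o(1))\frac{\beta_1}{\alpha_2}\le(1+o(1))\frac{2(1+\varepsilon)^2}{\kappa_C\kappa^2}.$$

As $\varepsilon$ was arbitrary, $\limsup\kappa^2(1-R_{\rm opt})\le2/\kappa_C$.

*Upper bound for the rate.* Fix $0<c<1$, and choose the scaling with

$$\alpha_2=2c,\qquad\beta_2=c\,\alpha_1^2 .$$

Put

$$\gamma_1=\frac{\beta_1}{\alpha_2},\qquad\gamma_2=\frac{\beta_2}{\alpha_1}=c\,\alpha_1,\qquad\lambda=c\,\gamma_1=\frac{2c^3}{\kappa_C\kappa^2}.$$

Every admissible pair satisfies $\gamma_1I\le\hat C^{-1}\le\gamma_2I$.

Take $t=1/2$. Then $\|z\|_t^2=|r|^2+|p|^2$ and $\langle\mathcal Kz,z\rangle=|r|^2-|p|^2$. The vector $y$ in (3.3) equals $p-B(I-H)r$, so $|y-p|\le|r|$. Therefore (3.3) gives

$$\begin{aligned}
(1-\lambda)\|z\|_t^2-\langle\mathcal K\mathcal Mz,z\rangle&\ge(\alpha_1-\lambda)|r|^2+(2-\lambda)|p|^2-\gamma_2(|r|+|p|)^2,\\
(1-\lambda)\|z\|_t^2+\langle\mathcal K\mathcal Mz,z\rangle&\ge(2-\lambda-\alpha_2)|r|^2+\gamma_1|y|^2-\lambda(|r|+|y|)^2 .
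\end{aligned}$$

For large $\kappa$, the first two coefficients on each right side are positive. By the Cauchy–Schwarz inequality, both right sides are then nonnegative provided that

$$\gamma_2\Big(\frac1{\alpha_1-\lambda}+\frac1{2-\lambda}\Big)\le1,\qquad\lambda\Big(\frac1{2-\lambda-\alpha_2}+\frac1{\gamma_1}\Big)\le1 .$$

Both expressions tend to $c<1$ as $\kappa\to\infty$. So Lemma 3.1 gives $R\le1-\lambda$ for large $\kappa$. Letting $c\to1$ yields $\liminf\kappa^2(1-R_{\rm opt})\ge2/\kappa_C$. □

*Remark 6.2.* Scale $\hat A$ so that $\alpha_1+\alpha_2=2$. For fixed $\kappa_C$ and large $\kappa_A$, the rate is at most $q_\alpha=(\kappa_A-1)/(\kappa_A+1)$ in each of the following situations.

- Both preconditioners are fixed. This follows from [12, Theorem 5.3] with $\beta_2$ slightly above 1.
- Only $\hat C$ varies, and $\kappa_C<2$. This follows from the estimate of [1] with $\beta_1+\beta_2=2$.
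- The matrix $\hat A$ varies, and $\hat C=S$ in every step. The argument for statement 1 of Theorem 4.2 gives $\|\mathcal M\|_t\le\max\{q_\alpha,\max_i|1/\alpha_i-1|/t\}$, and $t$ may be taken large.

If $\hat A$ varies and the Schur complement solves have any fixed relative tolerance, the worst-case number of steps per digit is asymptotically $\kappa_A\kappa_C$ times as large as at the rate $q_\alpha$, even with the best constant relaxation.

**Concluding remarks.** The symmetry of $\hat{\mathcal K}$ reduces the search for a common norm to one scalar parameter, and optimality of that parameter produces the worst sequence of preconditioners. Consequently, no other norm or method of proof can improve the rate of Theorem 4.1 or the criterion of Theorem 5.1 under (1.2) alone.

The lower bounds concern iteration (2.1) and arbitrary admissible sequences. They do not exclude better behavior for slowly changing preconditioners or for an outer Krylov method. The upper bounds require the same matrix $\hat A_k$ in both solves of a step, so they do not cover two unrelated nonlinear inner iterations for $A$.
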